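# Critical Step Sizes of a Model-Based Method for Minimizing CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic prox-linear method SPL₊ minimizes the Conditional Value-at-Risk (CVaR) at level β, and in experiments it tolerates larger step sizes than the stochastic subgradient method (SGM). We determine how much larger. Over nonnegative convex $L$-smooth losses, the critical constant step size is exactly $2(1-\beta)/L$ for SGM and exactly $2/L$ for SPL₊. On random data the gap is wider. For isotropic least squares in dimension $d$ we prove a sharp stability criterion, and we show that SPL₊ loses stability at step sizes of order $(1-\beta)^{-1/2}+(1-\beta)^{-1}d^{-1/2}$. Thus its stable range grows as $\beta\to1$, while that of SGM shrinks. As $d\to\infty$ the critical step size has an explicit limit, which is asymptotic to $3/\sqrt{\pi(1-\beta)}$. In this regime, no method that multiplies gradients by CVaR weights can improve on SPL₊ by a factor larger than $2/\sqrt3$.

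## 1 Introduction

A model $\theta\in\mathbb R^d$ that has to do well on its hardest examples can be fitted by minimizing the mean of the largest $1-\beta$ fraction of its losses. By Rockafellar and Uryasev (2000), this objective is

$$
\mathrm{CVaR}_\beta(\theta)=\min_{\alpha\in\mathbb R}\ \alpha+\frac1{1-\beta}\,\mathbb E_z\big[(\ell(\theta;z)-\alpha)_+\big].\tag{1}
$$

SGM takes stochastic subgradient steps in $(\theta,\alpha)$. The SPL₊ method of Meng and Gower (2023) linearizes only the loss, keeps the positive part, and uses separate step sizes for $\theta$ and $\alpha$. Its main advantage is a wider range of usable step sizes. Their convergence theorem, however, assumes Lipschitz losses and gives nearly the same bound for both methods, whereas their experiments show the advantage for smooth losses such as least squares.

In this work we ask at which step size SPL₊ stops being stable. It is not obvious that this ever happens, since truncated models shorten steps that are too long. But SPL₊ cannot shorten its steps on average: each shortened step lowers $\alpha$, and a lower $\alpha$ lengthens later steps. Its stability therefore depends on which samples receive the long steps. We obtain the following critical values of the step size for $\theta$. None of them depends on the step size for $\alpha$.

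| Problem | SGM | SPL₊ |
|---|---|---|
| Worst nonnegative convex $L$-smooth losses | $2(1-\beta)/L$ | $2/L$ |
| Isotropic least squares, $L=1$, $d\ge3$ | $2(1-\beta)$ | $\Theta\Big(\frac1{\sqrt{1-\beta}}+\frac1{(1-\beta)\sqrt d}\Big)$ |
| The same, as $d\to\infty$ | $2(1-\beta)$ | $\Lambda(\beta)$, given by (11) |

The least squares problem is the synthetic model of Meng and Gower. At their level $\beta=0.95$, the last row compares $0.1$ with $\Lambda(0.95)\approx9$. As $\beta\to1$, the ratio in that row grows like $(1-\beta)^{-3/2}$. We also show that, in this limit, SPL₊ attains at least 86% of the largest range available to any reweighting method.

### 1.1 Background

Davis and Drusvyatskiy (2019) analyze model-based methods under Lipschitz conditions. Asi and Duchi (2019a,b) prove that accurate or lower-bounded models keep the iterates bounded under suitable square-summable step sizes. Their theorem on lower-bounded models does not cover SPL₊, whose model is unbounded below. The closest work is Schaipp, Gower and Taylor (2026), who bound the error of model-based methods at any step size through a stability index evaluated along the trajectory. These are upper bounds, and they do not locate the onset of divergence. To our knowledge, no critical step size was known for SPL₊ or for the related slack methods of Gower et al. (2022).

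With $\alpha$ frozen, SPL₊ resembles a capped stochastic Polyak method (Loizou et al., 2021; Orvieto et al., 2022). Orabona and D'Orazio (2025) show that an underestimated optimal value makes Polyak steps cycle. The quadratic map they study appears as a limit in our worst-case example. Collins-Woodfin et al. (2024) derive high-dimensional limits for adaptive step sizes that concentrate. The SPL₊ step depends on the current residual and does not concentrate.

Our analysis of random data borrows two ideas. One is to classify a Markov chain by its mean drift under the stationary law of a boundary chain (Fayolle et al., 1995). The other is Hofbauer's average Lyapunov function, in the stochastic form used by Benaïm and Schreiber (2019).

## 2 Problem setup

Fix $\beta\in(0,1)$ and let $K=1/(1-\beta)$. We use constant step sizes, $\lambda>0$ for $\theta$ and $\lambda_\alpha>0$ for $\alpha$. Given i.i.d. samples $z_t$, write $\ell_t=\ell(\theta_t;z_t)$ and $v_t=\nabla\ell(\theta_t;z_t)$. Both methods have the form

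$$
\theta_{t+1}=\theta_t-\lambda\gamma_tv_t,\qquad \alpha_{t+1}=\alpha_t+\lambda_\alpha(\gamma_t-1),\tag{2}
$$

with weights (Meng and Gower, 2023, Algorithm 1 and Lemma 1)

$$
\gamma_t^{\rm SGM}=K\,\mathbf 1\{\ell_t>\alpha_t\},\qquad
\gamma_t^{\rm SPL_+}=\min\Big\{K,\ \frac{(\ell_t-\alpha_t+\lambda_\alpha)_+}{\lambda\|v_t\|^2+\lambda_\alpha}\Big\}.
$$

We call a method **stable** if, from every initial point,

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\ell_t<\infty .
$$

For nonnegative losses, $\mathbb E\ell\le\mathrm{CVaR}_\beta\le K\,\mathbb E\ell$. Stability is therefore the same as a bounded time average of $\mathbb E\,\mathrm{CVaR}_\beta(\theta_t)$.

**Assumption 1 (Smooth losses).** Each $\ell(\cdot;z)$ is nonnegative and convex with $L$-Lipschitz gradient, and $\mathbb E\,\ell(\theta^\circ;z)<\infty$ for some $\theta^\circ$.

**Assumption 2 (Isotropic least squares).** We have $d\ge3$ and $\ell(\theta;z)=\frac12(\langle x,\theta-\theta_{\rm gen}\rangle-\zeta)^2$. Here $x$ is uniform on the unit sphere, $\zeta$ is independent of $x$, and $\mathbb E\zeta^2<\infty$.

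Assumption 2 implies Assumption 1 with $L=1$. We call the noise *unbounded* if $\zeta$ has unbounded support, as normal, Gumbel and log-normal noise do.

We record the one-step estimates used below, dropping the index $t$ and writing $\Delta$ for an increment. Let

$$
\mu=\lambda L,\quad G=\frac{\|v\|^2}{2L},\quad \ell^\circ=\ell(\theta^\circ;z),\quad X=\frac{\|\theta-\theta^\circ\|^2}{2\lambda},\quad Y=\frac{\alpha^2}{2\lambda_\alpha}.
$$

Smoothness and nonnegativity give $0\le G\le\ell$. From (2) and convexity,

$$
\begin{aligned}
\Delta X&=-\gamma\langle v,\theta-\theta^\circ\rangle+\mu\gamma^2G\le-\gamma\ell+\mu\gamma^2G+K\ell^\circ,\\
\Delta Y&=(\gamma-1)\alpha_t+\tfrac{\lambda_\alpha}2(\gamma-1)^2\le(\gamma-1)\alpha_{t+1}.
\end{aligned}\tag{3}
$$

With $v^\circ=\nabla\ell(\theta^\circ;z)$, we also have $\langle v,\theta-\theta^\circ\rangle\ge\ell-\ell^\circ+\|v-v^\circ\|^2/(2L)$ (Nesterov, 2018, Theorem 2.1.5). For $\eta\in(0,1)$, Young's inequality gives $\|v-v^\circ\|^2\ge(1-\eta)\|v\|^2-(1/\eta-1)\|v^\circ\|^2$. Hence

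$$
\Delta X\le-\gamma(\ell+G)+\mu\gamma^2G+\eta\gamma\ell+K\ell^\circ/\eta.\tag{4}
$$

## 3 The stochastic subgradient method

Far from the solution almost every loss exceeds $\alpha$, and SGM becomes stochastic gradient descent with step size $K\lambda$. It therefore inherits the classical threshold of that method.

**Theorem 1 (Critical step size of SGM).** Under Assumption 1, SGM is stable if $\lambda<2(1-\beta)/L$. Under Assumption 2 with unbounded noise, if $\lambda>2(1-\beta)$, then $\mathbb E\ell_t$ grows exponentially from every initial point.

*Proof.* Suppose $K\mu<2$ and take $\eta=\frac12\min\{1,2-K\mu\}$. Since $\gamma\in\{0,K\}$ and $G\in[0,\ell]$, inequality (4) gives $\Delta X\le-\eta\gamma\ell+K\ell^\circ/\eta$. The SGM weight satisfies $(\gamma-1)\alpha_t\le(\gamma-1)\ell$, so

$$
\Delta(X+\eta Y)\le-\eta\ell+K\ell^\circ/\eta+\eta\lambda_\alpha K^2/2.
$$

Summing proves stability. The second statement is proved in Appendix A. ∎

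## 4 The SPL₊ method for smooth losses

### 4.1 The average step size is fixed

Let $\sigma=\ell-\alpha_{t+1}-2\mu\gamma G=(\ell-\alpha_t+\lambda_\alpha)-\gamma(\lambda\|v\|^2+\lambda_\alpha)$. The SPL₊ weight has $\sigma\ge0$ when $\gamma>0$, and $\sigma\le0$ when $\gamma<K$. Thus $(\gamma-1)\sigma\ge0$, and (3) gives

$$
\Delta Y\le(\gamma-1)(\ell-2\mu\gamma G).\tag{5}
$$

**Lemma 1.** Under Assumption 1, SPL₊ satisfies the following for all step sizes.

(a) There is a constant $C$ with $\sum_{t<T}\mathbb E\ell_t\le C\big(T+\sum_{t\le T}\mathbb E|\alpha_t|\big)$ for all $T\ge1$. In particular, this sum is $O(T^2)$.

(b) If the method is stable, then $\frac1T\sum_{t<T}\gamma_t\to1$ in $L^2$.

*Proof.* (a) By (3) and the sign of $\sigma$, we have $\Delta X\le-\gamma\ell/2+K|\alpha_{t+1}|/2+K\ell^\circ$. Let $\bar\gamma=\min\{1,1/(4\mu)\}$. If $\gamma<\bar\gamma$, then $\sigma\le0$ gives $\ell\le2|\alpha_{t+1}|$. So $\ell\le\gamma\ell/\bar\gamma+2|\alpha_{t+1}|$ in all cases. Now sum, and note that $|\alpha_t|\le|\alpha_0|+\lambda_\alpha Kt$.

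(b) By (5), $\Delta Y\le(K+2\mu)\ell$, so $\mathbb E\alpha_T^2=O(T)$. Also $\alpha_T-\alpha_0=\lambda_\alpha\sum_{t<T}(\gamma_t-1)$. ∎

So whenever SPL₊ is stable, its effective step size $\lambda\gamma_t$ averages to $\lambda$, however large $\lambda$ is.

### 4.2 The worst case

**Theorem 2 (Worst-case critical step size of SPL₊).** Let $\beta$ and $\lambda_\alpha$ be arbitrary. Under Assumption 1, SPL₊ is stable if $\lambda<2/L$, and along every sample path

$$
\sum_{t<T}\ell_t\le\frac{3X_0+2Y_0}{2-\lambda L}+\frac{18K}{(2-\lambda L)^2}\sum_{t<T}\ell(\theta^\circ;z_t).
$$

If $\lambda>2/L$, then SPL₊ is not stable on the single loss $\ell(\theta)=L\theta^2/2$.

*Proof.* The key step is to give $Y$ the weight $2/3$. By (4) and (5),

$$
\Delta\big(X+\tfrac23Y\big)\le\Phi(G)+\eta\gamma\ell+K\ell^\circ/\eta,
$$

where $\Phi(G)=-\gamma(\ell+G)+\mu\gamma^2G+\frac23(\gamma-1)(\ell-2\mu\gamma G)$. For fixed $\gamma$ this is affine in $G\in[0,\ell]$, and

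$$
\Phi(0)=-\frac\ell3(\gamma+2),\qquad \Phi(\ell)=-\frac\ell3\Big[\mu(\gamma-1)^2+(2-\mu)(2\gamma+1)\Big].
$$

Both values are at most $-(2-\mu)(\gamma+2)\ell/6$. Taking $\eta=(2-\mu)/6$ gives

$$
\Delta\big(X+\tfrac23Y\big)\le-\frac{2-\mu}3\ell+\frac{6K}{2-\mu}\ell^\circ,
$$

and we sum over $t$. The converse is proved in Appendix A. ∎

### 4.3 The role of the smallest losses

The counterexample in Theorem 2 has only one loss. When the losses vary, SPL₊ can give its long steps to samples with small gradients. Let $\ell_{\rm low}(\theta)$ be the mean of the *smallest* $1-\beta$ fraction of the losses, that is, $K$ times the integral of their quantile function over $(0,1/K)$.

**Theorem 3 (Stability from the lower tail).** Suppose that Assumption 1 holds and that $\ell_{\rm low}(\theta)\le\kappa\,\mathbb E\ell(\theta;z)+C$ for all $\theta$. Then SPL₊ is stable if $4\kappa K(\lambda L)^2<1$.

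*Proof.* By Theorem 2 we may assume $\mu\ge2$. By (3), $\Delta(X+Y)\le K\ell^\circ-\Psi(\gamma)$, where

$$
\Psi(w)=w\ell-\mu w^2G-(w-1)\alpha_t-\tfrac{\lambda_\alpha}2(w-1)^2.
$$

The SPL₊ weight maximizes $\Psi$ over $[0,K]$, so we may replace it by any other weight in that interval.

Condition on the past. Let $E$ be the event, of probability $1/K$, that the loss lies in its lowest $1/K$ fraction, with ties broken at random. Put $w_0=1/(2\mu)$ and $w=w_0+(1-w_0)K\mathbf 1_E$. Then $w\in[0,K]$, $\mathbb Ew=1$, and

$$
w\ell-\mu w^2G\ge\ell\Big[\frac1{4\mu}-\mu(w-w_0)^2\Big]\ge\frac{\ell}{4\mu}-\mu K^2\ell\,\mathbf 1_E .
$$

Therefore $\mathbb E\Delta(X+Y)\le-\big(\frac1{4\mu}-\mu K\kappa\big)\mathbb E\ell+\text{const}$, and summing proves the claim. ∎

For example, take least squares with any design satisfying $\|x\|\le1$. Suppose that the residual $r$ obeys $\mathbb P(|r|\le u\sqrt{\mathbb Er^2})\ge pu$ for all $\theta$ and all $u\in[0,1]$. For $K\ge1/p$ we can take $\kappa=1/(3p^2K^2)$, so SPL₊ is stable for $\lambda<\frac p2\sqrt{3K}$. Next we show that $\sqrt K$ is the right order for isotropic data in high dimension, and we find the constant.

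## 5 Stability theory for least squares

Throughout this section Assumption 2 holds. Let $\xi$ denote one coordinate of a uniform unit vector, and put

$$
H=K\lambda,\quad \delta=\lambda_\alpha/\lambda,\quad N_t=\|\theta_t-\theta_{\rm gen}\|^2,\quad c_t=\lambda_\alpha-\alpha_t,\quad h_t=\lambda\gamma_t .
$$

By rotation invariance, $(N_t,c_t)$ is a Markov chain driven by i.i.d. copies of $(\xi,\zeta)$. With residual $r=\sqrt N\xi-\zeta$, one step of SPL₊ is

$$
h=\min\Big\{H,\frac{(r^2/2+c)_+}{r^2+\delta}\Big\},\qquad c^+=c+\delta(\lambda-h),\tag{6}
$$

$$
N^+=N(1-\xi^2)+(\sqrt N\xi-hr)^2.\tag{7}
$$

**Lemma 2.** If $\lambda>1/2$, there is a deterministic time $t_0$ after which $c_t\ge\delta/2$. From then on, $h_t\in[1/2,H]$ is a nonincreasing function of the sampled loss.

*Proof.* Write $\frac{r^2/2+c}{r^2+\delta}=\frac12+\frac{c-\delta/2}{r^2+\delta}$. If $c<\delta/2$, then $h\le1/2$, and $c$ increases by at least $\delta(\lambda-1/2)$. If $c\ge\delta/2$, then $h\le c/\delta$, so $c^+\ge\delta\lambda>\delta/2$. The same formula gives the monotonicity. ∎

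### 5.1 A sharp criterion

When $c$ is large, its relative change per step is small. For $H>2$, the ratio $\rho=N/c$ then approximately follows the chain

$$
\rho^+=\rho\big(1+D(\rho\xi^2)\,\xi^2\big),\tag{8}
$$

where, for $y\in[0,\infty]$,

$$
\mathsf h(y)=\min\{H,\tfrac12+1/y\},\qquad D(y)=\mathsf h(y)^2-2\mathsf h(y).
$$

**Lemma 3.** For $H>2$, the chain (8) has a unique invariant probability measure $\nu_d$ on $(0,\infty)$.

Define the stationary mean step size

$$
m_d(H)=\int\mathbb E\,\mathsf h(\rho\xi^2)\,d\nu_d(\rho).\tag{9}
$$

Stability is decided by comparing $m_d(H)$ with the average $\lambda$ that Lemma 1 requires.

**Theorem 4 (Stability criterion).** Let $\lambda>1/2$ and $H=K\lambda>2$.

(a) If $\lambda<m_d(H)$, then SPL₊ is stable.

(b) If $\lambda>m_d(H)$ and the noise is unbounded, then from every initial point, almost surely,

$$
\frac{\alpha_t}t\to-\lambda_\alpha\Big(1-\frac{m_d(H)}\lambda\Big)\qquad\text{and}\qquad\liminf_{T\to\infty}\frac1{T^2}\sum_{t<T}\ell_t>0.\tag{10}
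$$

Lemma 3 and Theorem 4 are proved in Appendix B. The excluded step sizes are all below 2, so they are stable by Theorem 2. The criterion involves neither $\lambda_\alpha$ nor the law of the noise. We say that SPL₊ *diverges* if (10) holds, with a negative limit, for every unbounded noise and every initial point.

### 5.2 The size of the stable range

For a standard normal $Z$ and $u>0$, let $q=\min\{1,u^2/Z^2\}$ and

$$
I_0=\mathbb E\,q,\qquad I_1=\mathbb E[qZ^2],\qquad I_2=\mathbb E[q^2Z^2].
$$

Let $b(u)$ be the positive root of $I_2b^2-I_1b=3/4$. We show in Appendix C that the parametric equations

$$
\Lambda=\tfrac12+b(u)I_0(u),\qquad 1-\beta=\frac{\Lambda}{\frac12+b(u)}\tag{11}
$$

define a function $\Lambda(\beta)$ on $(0,1)$.

**Theorem 5 (Critical step size of SPL₊ on least squares).**

(a) There are universal constants $a_1,a_2>0$ such that, for all $d\ge3$ and all $\beta$, SPL₊ is stable if $\lambda\le a_1(\sqrt K+K/\sqrt d)$ and diverges if $\lambda\ge a_2(\sqrt K+K/\sqrt d)$.

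(b) Fix $\lambda\ne\Lambda(\beta)$. For all $d\ge d_0(\lambda,\beta)$, SPL₊ is stable if $\lambda<\Lambda(\beta)$ and diverges if $\lambda>\Lambda(\beta)$.

(c) As $\beta\to1$, we have $\Lambda(\beta)\sim3/\sqrt{\pi(1-\beta)}$.

The proof is in Appendix C. Here is the intuition for the order $\sqrt K$. Suppose a typical residual has size $s$. The method gives weight about $K$ to the fraction $1/K$ of samples whose residuals are about $s/K$. These steps add about $\lambda^2s^2/K$ per iteration to the squared error. The other samples remove about $s^2$, and the two effects balance at $\lambda\approx\sqrt K$.

### 5.3 A limit for all reweighting methods

Subgradients of CVaR are averages of gradients under weights that lie in $[0,K]$ and have mean one. Accordingly, call $\theta_{t+1}=\theta_t-\lambda\gamma_tv_t$ a *reweighting method* if

$$
\gamma_t\in[0,K]\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\gamma_t\ge1 .
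$$

The weight may depend in any way on the past, on the current sample, and even on $\theta_{\rm gen}$. By Lemma 1, SPL₊ is a reweighting method whenever it is stable.

**Theorem 6 (Near optimality).** Let $\zeta=0$ and $\lambda\ge2+\sqrt{12K/\pi}$. For all $d\ge d_0(\lambda,\beta)$, no reweighting method is stable.

The proof is in Appendix D. The stability statements of Theorem 5 include the case $\zeta=0$. So, letting $d\to\infty$ and then $\beta\to1$, SPL₊ attains at least the fraction $3/\sqrt{12}=\sqrt3/2$ of the best possible range.

## 6 Conclusion and future work

Keeping the positive part in the model widens the stable range by a factor of exactly $(1-\beta)^{-1}$ in the worst case, and by order $(1-\beta)^{-3/2}$ on high-dimensional isotropic data. Beyond the threshold, the average loss of SPL₊ grows at most linearly, while that of SGM can grow exponentially.

Stability does not imply accuracy. By Lemma 2, once $\lambda>1/2$ on least squares, SPL₊ eventually gives more weight to small losses than to large ones. Such step sizes can keep a run under control, but they must decrease before the method emphasizes the upper tail.

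We have treated only constant step sizes, and a natural next step is to quantify the initial phase of a decaying schedule. We also leave open the boundary case $\lambda=m_d(K\lambda)$, and whether the stable step sizes form an interval for each finite $d$.

## References

- H. Asi and J. Duchi (2019a). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29.
- H. Asi and J. Duchi (2019b). The importance of better models in stochastic optimization. arXiv:1903.08619.
- M. Benaïm and S. Schreiber (2019). Persistence and extinction for stochastic ecological models with internal and external variables. arXiv:1808.07888.
- Y. S. Chow (1960). A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* 11.
- E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. Mackenzie, E. Paquette and C. Paquette (2024). The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585.
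- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- G. Fayolle, V. Malyshev and M. Menshikov (1995). *Topics in the Constructive Theory of Countable Markov Chains.* Cambridge.
- R. Gower, M. Blondel, N. Gazagnadou and F. Pedregosa (2022). Cutting some slack for SGD with adaptive Polyak stepsizes. arXiv:2202.12328.
- N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien (2021). Stochastic Polyak step-size for SGD. *AISTATS.*
- S. Y. Meng and R. Gower (2023). A model-based method for minimizing CVaR and beyond. arXiv:2305.17498.
- S. Meyn and R. Tweedie (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge.
- Y. Nesterov (2018). *Lectures on Convex Optimization.* Springer.
- F. Orabona and R. D'Orazio (2025). New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219.
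- A. Orvieto, S. Lacoste-Julien and N. Loizou (2022). Dynamics of SGD with stochastic Polyak stepsizes. arXiv:2205.04583.
- R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- F. Schaipp, R. Gower and A. Taylor (2026). Step-size stability in stochastic optimization: a theoretical perspective. arXiv:2602.09842.

## Appendix A. Proof of the converses in Theorems 1 and 2

By *drift* we mean the conditional expectation of a one-step increment. We first give a standard escape estimate.

**Lemma 4.** Let $U_t$ be an adapted process whose increments have conditional second moments at most $C$. Suppose that its drift is at least $\varepsilon>0$ whenever $U_t\ge u$. If $U_0\ge u+4C/\varepsilon$, then with probability at least $1/2$ we have $U_t\ge u+\varepsilon t/2$ for all $t$.

*Proof.* Let $S_t$ be the martingale part of $U_t-U_0$. For positive nondecreasing $b_t$, the inequality of Chow (1960) gives

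$$
\mathbb P(|S_t|\ge b_t\text{ for some }t\ge1)\le C\sum_{t\ge1}b_t^{-2}.
$$

For $b_t=4C/\varepsilon+\varepsilon t/2$, this is at most $1/2$. On the complementary event, the claim follows by induction on $t$. ∎

For $H>2$, define the positive constants

$$
\kappa_0=\mathbb E\log\big(1+(H^2-2H)\xi^2\big),\qquad\kappa_\infty=-\mathbb E\log\big(1-\tfrac34\xi^2\big).
$$

Equation (7) holds for both methods. For any $h\in[0,H]$ it gives $N(1-\xi^2)\le N^+\le C(N+\zeta^2)$. Hence

$$
\Big|\log\frac{1+N^+}{1+N}\Big|\le C'+\log(1+\zeta^2)+|\log(1-\xi^2)|,\tag{12}
$$

and the right side is square integrable.

**Theorem 1.** Here $H>2$. Let $U=\log(1+N)-\log(a+|\alpha|)$ with $a=4\lambda_\alpha K/\kappa_0$. The second term changes by at most $\kappa_0/4$ per step.

Along any sequence of states with $U\to\infty$, we have $N\to\infty$ and $\alpha/N\to0$. For fixed $\xi\ne0$ and $\zeta$, the loss then eventually exceeds $\alpha$, so $h=H$. By (7), (12) and dominated convergence, the drift of $\log(1+N)$ tends to $\kappa_0$. So $U$ has drift at least $\kappa_0/2$ above some level.

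A large first noise value makes $U_1$ exceed any given level with positive probability. By Lemma 4, $N_t$ then grows at a fixed exponential rate with positive probability. Finally, $\mathbb E\ell_t\ge\mathbb EN_t/(2d)$. ∎

**Theorem 2.** Rescale $\theta$ so that $L=1$ and $\lambda>2$. Then (6) holds with $r=\theta$, and $\theta^+=(1-h)\theta$. Put $\rho=\theta^2/c$. As $c\to\infty$, uniformly for $\rho$ near $2/3$,

$$
h\to\frac12+\frac1\rho,\qquad\rho^+\to\frac{(\rho-2)^2}{4\rho}.
$$

The limiting map fixes $2/3$, where its slope is $-2$ and $h=2$. We can therefore choose a small closed interval $I$ centered at $2/3$, and a level $c_0>0$, with two properties for all $c\ge c_0$. First, $h\le(2+\lambda)/2$ for $\rho\in I$. Second, the left endpoint of $I$ is mapped to the right of $I$, and the right endpoint to the left.

Start at $c_0$ and regard $\rho_t$ as a function of $\rho_0\in J_0=I$. Suppose $J_t$ is a compact interval on which $\rho_0,\dots,\rho_t$ lie in $I$, with $\rho_t(J_t)=I$. Then $c_t,c_{t+1}\ge c_0$ on $J_t$, and the continuous function $\rho_{t+1}$ takes values on both sides of $I$. So some compact interval $J_{t+1}\subset J_t$ has $\rho_{t+1}(J_{t+1})=I$.

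For $\rho_0\in\bigcap_tJ_t$ we get $c_t\ge c_0+\delta(\lambda-2)t/2$. Hence $\ell_t=\rho_tc_t/2\to\infty$. ∎

## Appendix B. Proof of Lemma 3 and Theorem 4

We use the following fact several times. If $(\rho_t)$ is stationary and $g(\rho_1)-g(\rho_0)$ is integrable, then this increment has mean zero. To see this, truncate $g$ at $\pm n$ and use dominated convergence.

**Proof of Lemma 3.** The chain (8) is Feller. The drift of $|\log\rho|$ is bounded. It tends to $-\kappa_0$ as $\rho\to0$ and to $-\kappa_\infty$ as $\rho\to\infty$. A Feller chain has an invariant probability measure if some nonnegative function has bounded drift that is uniformly negative outside a compact set (Meyn and Tweedie, 2009, Theorem 12.3.4). This gives existence.

For uniqueness, note that $\mathsf h(\rho\xi^2)=H$ when $\rho\xi^2\le1/H$. So one step from $\rho$ charges every set of positive Lebesgue measure in

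$$
\big(\rho,\ \rho+(H^2-2H)\min\{\rho,1/H\}\big).
$$

If $\rho_0$ lies in the support of an invariant measure, the measure therefore charges every such set in the interval for $\rho_0$. Iterating, it charges every set of positive Lebesgue measure in $(\rho_0,\infty)$. Thus no two invariant probability measures are mutually singular. If two were distinct, the normalized positive and negative parts of their difference would be such a pair. ∎

The next lemma is the average Lyapunov function argument.

**Lemma 5.** Let $Q$ be a Feller kernel on a compact metric space, and let $f$ be continuous. Suppose that $\int f\,d\nu\le a$ for every invariant probability measure $\nu$. Then for each $\varepsilon>0$ there is a continuous $\psi$ with $f+Q\psi-\psi\le a+\varepsilon$.

*Proof.* For some $n$ we have $\frac1n\sum_{k<n}Q^kf\le a+\varepsilon$ everywhere. Otherwise, a weak limit of occupation measures would be invariant and would have $\int f\,d\nu\ge a+\varepsilon$. Take $\psi=\sum_{k<n}\big(1-\frac{k+1}n\big)Q^kf$. Then $f+Q\psi-\psi=\frac1n\sum_{k<n}Q^kf$. ∎

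**Proof of Theorem 4.** Write $m=m_d(H)\in[1/2,H]$. By Lemma 2 we may start at time $t_0$, where $c$ is bounded and $\mathbb EN<\infty$, and work on $\{c\ge\delta/2\}$. There $|c^+-c|\le\delta H$, so $c^+/c$ lies between $(1+2H)^{-1}$ and $1+2H$. Put $\rho=N/c$ and

$$
A=\log\frac{1+N^+}{1+N},\qquad R=\log\frac{1+\rho^+}{1+\rho}.
$$

Both $A$ and $R$ satisfy a bound of the form (12), uniformly in the state.

*Step 1: the boundary chain.* As $c\to\infty$, every limit point of $(N,\rho)$ in $[0,\infty]^2$ lies in the compact set

$$
\mathcal B=\{\rho=0\}\cup\{N=\infty\}.
$$

Fix $\zeta$ and $\xi$ with $0<\xi^2<1$. Suppose that $c\to\infty$ and that $(N,\rho)$ tends to a point of $\mathcal B$. By (6) and (7), the quantities $h,N^+,\rho^+,A,R$ converge to the following limits.

- At $(N,0)$ with $N<\infty$, we get $h=H$ and $\rho^+=R=0$. The values of $N^+$ and $A$ are given by (7).
- At $(\infty,\rho)$, we get $h=\mathsf h(\rho\xi^2)$, $N^+=\infty$ and $A=\log(1+D(\rho\xi^2)\xi^2)$. The values of $\rho^+$ and $R$ are given by (8), with $R=\log(1-\frac34\xi^2)$ when $\rho=\infty$.

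These limits are continuous on $\mathcal B$, so they define a Feller kernel $Q$. Fix $M\ge H/\min\{\kappa_0,\kappa_\infty\}$. By dominated convergence, the functions

$$
f_1=\mathbb E[\lambda-h+MR],\qquad f_2=\mathbb E[\lambda-h+M(A-R)]
$$

are continuous on $\mathcal B$.

*Step 2: its invariant measures.* The set $\mathcal B$ is a disjoint union of four absorbing pieces. Every invariant measure is a mixture of invariant measures on the pieces. On $\{\infty\}\times(0,\infty)$ the only one is $\nu_d$. Under it $A$ and $R$ have mean zero, because they are the increments of $\log\rho$ and $\log(1+\rho)$. The invariant means are therefore as follows.

| Piece | Mean of $f_1$ | Mean of $f_2$ |
|---|---|---|
| $N<\infty$ | $\lambda-H$ | see below |
| $(\infty,0)$ | $\lambda-H$ | $\lambda-H+M\kappa_0$ |
| $\{\infty\}\times(0,\infty)$ | $\lambda-m$ | $\lambda-m$ |
| $(\infty,\infty)$ | $\lambda-\frac12-M\kappa_\infty$ | $\lambda-\frac12$ |

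Unless $\zeta=0$ almost surely, the first piece carries no invariant probability measure. Indeed, such a measure would give a rotation-invariant stationary law for the recursion $e^+=(I-Hxx^\top)e+H\zeta x$. Run two independent draws $e_0,e_0'$ from this law with the same samples. Each step multiplies $\|e_t-e_t'\|^2$ by an independent copy of $1+(H^2-2H)\xi^2$, so it tends to infinity on $\{e_0\ne e_0'\}$. Tightness forces $e_0=e_0'$ almost surely. The law is then the point mass at $0$, which requires $\zeta=0$.

Thus every invariant mean of $f_1$ is at most $\lambda-m$. For unbounded noise, every invariant mean of $f_2$ is at least $\lambda-m$.

*Step 3: Lyapunov functions.* Fix $\varepsilon>0$. Applying Lemma 5 to $f_1$, and for unbounded noise also to $-f_2$, we get continuous $\psi_1,\psi_2$ with

$$
f_1+Q\psi_1-\psi_1\le\lambda-m+\varepsilon,\qquad f_2+Q\psi_2-\psi_2\ge\lambda-m-\varepsilon.
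$$

Extend them continuously to $[0,\infty]^2$, and add a constant so that $\psi_1\ge0$. For the original chain, define

$$
W=\frac c\delta+M\log(1+\rho)+\psi_1(N,\rho),\qquad U=\frac c\delta+M\log\frac{1+N}{c+N}+\psi_2(N,\rho).
$$

Then $W\ge c/\delta$, and $U=c/\delta+O(1+|\log c|)$ uniformly in $N$. Their increments are

$$
\Delta W=\lambda-h+MR+\Delta\psi_1,\qquad \Delta U=\lambda-h+M(A-R)-M\log(c^+/c)+\Delta\psi_2,
$$

and these have uniformly bounded second moments. We claim that for some $\bar c$,

$$
\mathbb E\,\Delta W\le\lambda-m+2\varepsilon\ \text{ if }N+c\ge\bar c,\qquad \mathbb E\,\Delta U\ge\lambda-m-2\varepsilon\ \text{ if }c\ge\bar c.\tag{13}
$$

By compactness, it suffices to check two kinds of sequences of states. If $c\to\infty$ and $(N,\rho)$ converges, then Step 1 and dominated convergence show that the drifts converge to $f_i+Q\psi_i-\psi_i$ at the limit point. The other case, needed only for $W$, has $c$ bounded and $N\to\infty$. Then $h\to1/2$, $\Delta\psi_1\to0$, and eventually $c^+>c$, so $\limsup R\le\log(1-\frac34\xi^2)$. By Fatou's lemma, the upper limit of the drift of $W$ is at most $\lambda-\frac12-M\kappa_\infty\le\lambda-m$. This proves (13).

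*Step 4: part (a).* Take $\varepsilon=(m-\lambda)/3$. Since $W$ is bounded on $\{N+c\le\bar c\}$, inequality (13) gives $\mathbb E\,\Delta(W^2)\le-2\varepsilon W+C$ at every state. Hence $\sum_{t_0\le t\le T}\mathbb EW_t=O(T)$, and so $\sum_{t\le T}\mathbb E|\alpha_t|=O(T)$. Lemma 1(a) gives stability.

*Step 5: part (b).* First take $\varepsilon=(\lambda-m)/3$. By (13) and Lemma 4, there is a level $c^*$ such that $c_t\to\infty$ with probability at least $1/2$ from every state with $c\ge c^*$.

Choose $r^*$ so that $c\le c^*$ and $|r|\ge r^*$ imply $h\le(\lambda+\frac12)/2$. Each such step increases $c$ by at least a fixed amount. By the symmetry of $\xi$, at every state,

$$
\mathbb P(|r|\ge r^*)\ge\tfrac12\mathbb P(|\zeta|\ge r^*)>0.
$$

So the probability that $c_t\to\infty$ is bounded below uniformly over all states. By Lévy's zero–one law it equals one.

Now (13) applies at all large times, for every $\varepsilon>0$. The martingale law of large numbers gives

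$$
\lambda-m-2\varepsilon\le\liminf\frac{U_t}t\le\limsup\frac{W_t}t\le\lambda-m+2\varepsilon .
$$

Thus $c_t/t\to\delta(\lambda-m)$, which is the first statement of (10).

By (6), the time average of $h_t$ tends to $m<H$. So the times with $h_t<H$ have positive lower density. At those times $2\ell_t=r_t^2\ge c_t/H-\delta$, which gives the second statement. ∎

## Appendix C. Proof of Theorem 5

Put $Z_d=\sqrt d\,\xi$ and $s=\sqrt{\rho/d}$, so that $\rho\xi^2=s^2Z_d^2$. We have $\mathbb EZ_d^2=1$, and $Z_d$ has density

$$
\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\Big(1-\frac{z^2}d\Big)^{(d-3)/2},\qquad |z|<\sqrt d .
$$

This density is at most $\varphi_0=(2\pi)^{-1/2}$. It is at least a universal $p_0>0$ on $[-1,1]$, and it converges pointwise to the normal density.

Since $\xi^2/(1-\xi^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{d-1}$ variables,

$$
\mathbb E\frac{\xi^2}{1-\xi^2}=\frac1{d-3}\quad(d\ge4),\qquad \mathbb E\frac{\xi^4}{(1-\xi^2)^2}=\frac3{(d-3)(d-5)}\quad(d\ge6).
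$$

The first identity gives $\mathbb E(1-\xi^2)^{-1/2}\le1+4/d$. This also holds for $d=3$, where the left side is $\pi/2$. The second identity and Taylor's theorem give, for any random $D\in[-1,H^2]$ and $d\ge6$,

$$
\mathbb E\big|\log(1+D\xi^2)-D\xi^2\big|+\mathbb E\log^2(1+D\xi^2)\le C_H/d^2.\tag{14}
$$

### Part (a)

Here $\lesssim$ and $\asymp$ hide universal constants. Let $S=\min\{H^{1/6},d^{1/4}\}$. We prove that

$$
m_d(H)\asymp\sqrt H/S=\max\{H^{1/3},\,H^{1/2}d^{-1/4}\}.\tag{15}
$$

For any $a>0$, the inequality $\lambda<a(K\lambda)^{1/3}$ is equivalent to $\lambda<a^{3/2}\sqrt K$. Likewise, $\lambda<a(K\lambda)^{1/2}d^{-1/4}$ is equivalent to $\lambda<a^2K/\sqrt d$. So (15), together with Theorems 2 and 4, implies (a).

Let $\varepsilon=\min\{1/16,\,p_0/20\}$. If $H\le\varepsilon^{-3/2}$, both sides of (15) lie between universal constants, so assume $H>\varepsilon^{-3/2}$. The function $\mathbb E\,\mathsf h(s^2Z_d^2)$ is nonincreasing in $s$, and the density bounds give

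$$
\mathbb E\,\mathsf h(s^2Z_d^2)\le\tfrac12+2\sqrt H/s\quad(s>0),\qquad \mathbb E\,\mathsf h(s^2Z_d^2)\gtrsim\sqrt H/s\quad(s\ge1).\tag{16}
$$

*Upper bound.* The drift of $1/s$ is $g(s)/s$, where $g(s)=\mathbb E(1+D\xi^2)^{-1/2}-1$. We have $D\ge-1$, and $1-(1+a)^{-1/2}\ge\frac14\min\{1,a\}$ for $a\ge0$. Hence

$$
g(s)\le\mathbb E\Big[\big((1-\xi^2)^{-1/2}-1\big)\mathbf 1\{D<0\}\Big]-\tfrac14\,\mathbb E\min\{1,D_+\xi^2\}.
$$

The first term is at most $4/d$. We claim that $g(s)\le-1/(4d)$ for $s\le\varepsilon S$.

- Suppose $d\ge1/\varepsilon$, so that $\varepsilon S^4\ge1$. The event $\frac12\le\varepsilon S^4|Z_d|\le1$ has probability at least $p_0/(\varepsilon S^4)$. On it $s^2Z_d^2\le S^{-6}$, so $\mathsf h\ge S^6\ge4$ and $D\ge S^{12}/2$. Thus $D\xi^2\ge S^4/(8\varepsilon^2d)\ge S^4/d$. Since $S^4/d\le1$, we get $g(s)\le4/d-p_0/(4\varepsilon d)\le-1/d$.
- Suppose $d<1/\varepsilon$. Then $s^2Z_d^2\le\varepsilon^2d^{3/2}\le1/4$ always, so $\mathsf h\ge4$ and $D\ge8$. Thus $g(s)\le-\frac14\mathbb E\xi^2=-1/(4d)$.

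For every $s$, therefore,

$$
\mathbb E\frac1{s^+}\le\Big(1-\frac1{4d}\Big)\frac1s+\frac5{d\varepsilon S}.
$$

Iterate this inequality, use invariance for $\min\{1/s,n\}$, and let $n\to\infty$. We obtain

$$
\int s^{-1}d\nu_d\le\frac{20}{\varepsilon S}.\tag{17}
$$

With (16), this gives $m_d(H)\lesssim\sqrt H/S$.

*Lower bound.* Let $M\ge2$ and $\bar\rho=dM^2S^2$. With $y=s^2Z_d^2$, the increment of $\log(\rho+\bar\rho)$ is

$$
\log\Big(1+\frac{yD(y)}{\rho+\bar\rho}\Big).
$$

It has mean zero under $\nu_d$, so its positive and negative parts have equal means.

We have $yD(y)_+\le\min\{H^2y,4/y\}$, and $sZ_d$ has density at most $1/s$. Given $s$, the mean of the positive part is thus at most

$$
\frac1s\int_{\mathbb R}\log\Big(1+\frac{\min\{H^2w^2,4/w^2\}}{\bar\rho}\Big)dw\lesssim\frac1s\min\Big\{\frac{\sqrt H}{\bar\rho},\frac1{\sqrt{\bar\rho}}\Big\}.
$$

By (17), its stationary mean is

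$$
\lesssim\min\Big\{\frac{\sqrt H}{dM^2S^3},\frac1{MS^2\sqrt d}\Big\}\le\frac1{Md}.
$$

If $s\ge MS$ and $|Z_d|\ge1/2$, then $y\ge1$, so $D\le-3/4$ and the increment is at most $-\frac38\xi^2$. Since $\mathbb E[Z_d^2;\,|Z_d|\ge\frac12]\ge\frac34$, the negative part has stationary mean at least $\frac9{32d}\nu_d(s\ge MS)$.

Hence $\nu_d(s\ge MS)\lesssim1/M$. For a large universal $M$ this probability is at most $1/2$, and (16) gives $m_d(H)\gtrsim\sqrt H/S$.

### Part (b)

We first show that $b(u)$ decreases strictly from $\infty$ to $3/2$. We have

$$
b(u)=\frac{I_1}{2I_2}+\sqrt{\Big(\frac{I_1}{2I_2}\Big)^2+\frac3{4I_2}},
$$

and $I_0,I_1,I_2$ increase strictly and continuously from 0 to 1. The ratio $I_2/I_1$ is the mean of $\min\{1,w^{-2}\}$ under the density proportional to $\min\{w^2,1\}e^{-u^2w^2/2}$. Its derivative with respect to $u^2/2$ is $-\mathrm{Cov}(\min\{1,w^{-2}\},w^2)\ge0$. This proves the monotonicity.

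For $H>2$ there is thus a unique $u_H$ with $b(u_H)=H-\frac12$. Put $b=H-\frac12$ and $u=1/(s\sqrt b)$. Then $\mathsf h(s^2Z^2)=\frac12+bq$, and

$$
F(s):=\mathbb E[D(s^2Z^2)Z^2]=b^2I_2(u)-bI_1(u)-\tfrac34 .
$$

So $F$ is positive on $[0,s_*)$ and negative on $(s_*,\infty]$, where $s_*=1/(u_H\sqrt b)$.

Let $\chi(a)=\sqrt{1+a^2}$, which has $|\chi'|,|\chi''|\le1$. The increment of $\chi(\log(s^2/s_*^2))$ has mean zero under $\nu_d$. By (14),

$$
\int\chi'\big(\log(s^2/s_*^2)\big)\,\mathbb E[D(s^2Z_d^2)Z_d^2]\,d\nu_d=O(1/d).
$$

By Scheffé's lemma, the density of $Z_d$ converges to the normal density in $L^1((1+z^2)\,dz)$. We may therefore replace $Z_d$ by $Z$, here and in (9), with an error that vanishes uniformly in $s$.

The function $\chi'(\log(s^2/s_*^2))F(s)$ is continuous on $[0,\infty]$, zero at $s_*$, and negative elsewhere. So the law of $s$ under $\nu_d$ converges to the point mass at $s_*$, and

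$$
m_d(H)\to m_\infty(H):=\tfrac12+(H-\tfrac12)I_0(u_H).
$$

Finally,

$$
\frac{m_\infty(H)}H=1-\big(1-I_0(u_H)\big)\Big(1-\frac1{2H}\Big)
$$

decreases strictly and continuously from 1 to 0 on $(2,\infty)$. It equals $1-\beta$ at a unique $H_\beta$. So (11) defines $\Lambda(\beta)=(1-\beta)H_\beta>1/2$.

For $K\lambda>2$, the sign of $\lambda-m_\infty(K\lambda)$ is that of $\lambda-\Lambda(\beta)$. If $\lambda>\Lambda(\beta)$, then $\lambda>1/2$ and $K\lambda>2$, so Theorem 4(b) applies for large $d$. If $\lambda<\Lambda(\beta)$, use Theorem 2 when $\lambda<2$ and Theorem 4(a) otherwise.

### Part (c)

The limit $\beta\to1$ corresponds to $u\to0$. Substituting $Z=uw$ gives

$$
I_0\sim4\varphi_0u,\qquad I_2\sim\tfrac83\varphi_0u^3,\qquad I_1\le u^2 .
$$

Hence $b(u)^2\sim3/(4I_2)$. By (11), $\Lambda\sim b(u)I_0$ and $1-\beta\sim I_0$. Therefore

$$
(1-\beta)\Lambda^2\sim\frac{3I_0^3}{4I_2}\to18\varphi_0^2=\frac9\pi.\qquad∎
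$$

## Appendix D. Proof of Theorem 6

Start from $\theta_0\ne\theta_{\rm gen}$, and let $h_t=\lambda\gamma_t\in[0,H]$. With $\zeta=0$, equation (7) becomes

$$
N^+=N\big(1+((h-1)^2-1)\xi^2\big).
$$

For $\tau>0$, define $\omega(z)=\max_{0\le k\le H}(2\tau k-k^2z^2)\ge0$. It equals $2\tau H-H^2z^2$ when $z^2\le\tau/H$, and $\tau^2/z^2$ otherwise. Thus $\int_{\mathbb R}\omega=\frac{16}3\tau^{3/2}\sqrt H$.

Taking $k=(h-1)_+$ shows that, however $h$ depends on the sample,

$$
(h-1)^2Z_d^2\ge2\tau(h-1)-\omega(Z_d).
$$

Since the density of $Z_d$ is at most $\varphi_0$, estimate (14) gives

$$
d\;\mathbb E\log\frac{N_{t+1}}{N_t}\ge2\tau(\mathbb Eh_t-1)-\tfrac{16}3\varphi_0\tau^{3/2}\sqrt H-1-\frac{C_H}d .
$$

Average over $t$ and choose $\sqrt\tau=(\lambda-1)/(4\varphi_0\sqrt H)$. We obtain

$$
\limsup_{T\to\infty}\frac dT\,\mathbb E\log N_T\ge\frac{\pi(\lambda-1)^3}{12K\lambda}-1-\frac{C_H}d .
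$$

For $\lambda\ge2$ we have $(\lambda-1)^3>\lambda(\lambda-2)^2$, and by assumption $(\lambda-2)^2\ge12K/\pi$. So the right side is positive for large $d$. By Jensen's inequality, $\mathbb E\ell_T=\mathbb EN_T/(2d)$ then grows exponentially along a subsequence, and the method is not stable. ∎
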